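# Forgetting Conclusive Evidence: Globally Optimal Updating with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker with $K$ memory states observes signals until, at a geometric random time, she must guess a binary state of nature. I solve the model of breakthroughs of Hu (2020) for every memory size, termination probability and prior. Hu's automaton, which stores a conclusive signal forever, is optimal only above a critical prior. Below it, for as long as memory has any value, the unique optimal rule forgets conclusive evidence and starts again. This rule can be deterministic, which corrects the claim that a binding memory constraint forces every nontrivial optimal rule to randomize. The solution extends to nearly conclusive signals. For priors below an explicit bound, the same two kinds of automata are the only nontrivial optima with any number of signals. For a general information structure, I find the exact prior at which memory starts to have value and, near that prior, which signals are ignored and how the others are rounded.

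**Key words:** Bounded memory, finite automata, conclusive signals, randomization, forgetting.

# 1 Introduction

Some departures from Bayesian updating can be explained as the best use of a limited memory. Hellman and Cover (1970) model such a memory as a finite automaton and find the least long-run probability of error. Wilson (2014) lets the problem end with probability $\eta$ in each period. For small $\eta$, she shows that the decision-maker (DM) reacts only to the two most extreme signals and moves one memory state at a time.

Hu (2020) studies fixed $\eta$ through a *model of breakthroughs*, in which one of two signals is conclusive. His central automaton counts favourable signals and enters an absorbing state after a conclusive one. His Proposition 3.1 concerns the optimality of randomizing the count, and its proof treats priors just below the point at which the memory constraint starts to bind. His Propositions 4.2–4.4 cover small perturbations of the information structure, mostly under hypotheses on the unperturbed optimum.[^1] Chatterjee and Hu (2023) study finite automata in Wald's problem, where the DM chooses when to stop and so has no need to store a conclusive signal.

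In this paper I find the global optimum in the model of breakthroughs at all parameter values (Proposition 3.1). Storing a conclusive signal uses a memory state that could otherwise lengthen the count. When the prior is low enough the longer count is worth more, and the DM responds to conclusive evidence by returning to her initial state. There is exactly one switch between the two designs, and both have closed forms. The second design is sometimes deterministic, contrary to Hu's Proposition 3.1. The whole solution also holds under full support, within an explicit neighbourhood that does not depend on the prior.

I then allow any number of signals. When a breakthrough is possible and the prior is below an explicit bound, every nontrivial optimal automaton has one of the same two designs (Proposition 4.1). It ignores all signals in an explicit band and treats the stronger favourable ones by a cutoff rule. For general information structures, Proposition 2.1 gives the exact range of priors in which memory has value. Proposition 4.2 describes the optimal transitions near the edge of that range.

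On method, I borrow multi-self consistency from Piccione and Rubinstein (1997) and Wilson (2014), and the balancing of probability flows across a cut from Hellman and Cover (1970). Automata that count runs and restart are a familiar device; see Berg, Ordentlich and Shayevitz (2020). Consistency is only a first-order condition, so global optimality needs further arguments. With two signals I decompose an automaton into its routes. With more, I show that a memory state responsible for a narrow range of beliefs is better spent on lengthening the count.

[^1]: A revised version appeared as Hu (2023), from which I take the word "stubborn". I have not been able to consult its text. All comparisons and proposition numbers refer to the 2020 version.

# 2 The Model

The setting is that of Wilson (2014) and Hu (2020). The state of nature is $\theta\in\{H,L\}$, and $H$ has prior probability $p_0$. Action $a^\theta$ pays $u^\theta>0$ in state $\theta$ and zero otherwise. In each period the DM must act with probability $\eta\in(0,1)$, which ends the problem. With probability $\delta=1-\eta$ she instead sees a signal from a finite set $\mathcal S$.

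Given $\theta$, signals are independent with distribution $\mu^\theta$. I assume $\mu^H\ne\mu^L$ and $\mu^L_s>0$ for all $s$. Write
$$\xi(s)=\frac{\mu^H_s}{\mu^L_s},\qquad \xi_+=\max_s\xi(s),\qquad r=\frac{p_0u^H}{(1-p_0)u^L}.$$
I call $r$ the prior; it is Hu's $\rho_0/\rho^*$. Throughout, $0<r\le1$. In Hu's model of breakthroughs nothing is lost, because for $r>1$ he shows that two memory states attain the unconstrained optimum.

Two constants summarize the information structure:
$$A=\max_{\mathcal T\subseteq\mathcal S}\frac{\eta+\delta\mu^L(\mathcal T)}{\eta+\delta\mu^H(\mathcal T)}>1,\qquad \gamma=A\xi_+ .$$
The maximum is attained at the set of *bad* signals, $B=\{s:\xi(s)<1/A\}$, since $B$ maximizes $\sum_{s\in\mathcal T}(\mu^L_s-A\mu^H_s)$. For the same reason,
$$\eta+\delta\sum_s\mu^L_s\varphi(s)\le A\Big(\eta+\delta\sum_s\mu^H_s\varphi(s)\Big)\quad\text{for all }\varphi:\mathcal S\to[0,1].\tag{1}$$
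Put $\eta^\theta=\eta+\delta\mu^\theta(B)$ and $\pi^\theta=\eta/\eta^\theta$. Then $\eta^L=A\eta^H$ and $\pi^H=A\pi^L$.

## Finite automata and ladders

An automaton has at most $K\ge2$ memory states, an initial distribution $g$, transition probabilities $\tau(i,s;j)$, and a probability $d_i$ of taking $a^H$ in state $i$. Let $x_i$ and $y_i$ be the probabilities, under $H$ and $L$, that the terminal action is $a^H$ when the automaton starts from $i$. They are the unique solutions of
$$x_i=\eta d_i+\delta\sum_{s,j}\mu^H_s\tau(i,s;j)x_j,\qquad y_i=\eta d_i+\delta\sum_{s,j}\mu^L_s\tau(i,s;j)y_j.\tag{2}$$
Expected utility is $(1-p_0)u^L(1+J)$, where
$$J=\sum_ig(i)(rx_i-y_i)$$
is the *gain* over always taking $a^L$. Its maximum $V_K(r)\ge0$ exists by compactness. Uniqueness is always up to relabelling the states.

A *ladder with $n$ rungs* has states $q_1,\dots,q_n$ (the rungs) and $q_{n+1}$ (the top). It starts at $q_1$ and takes $a^H$ at the top only. After $s\notin B$, rung $q_i$ moves to $q_{i+1}$ with probability $\varphi_i(s)$ and otherwise stays, while the top stays. There are two kinds.

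* In a *stubborn* ladder, bad signals lead to an additional absorbing state with action $a^L$. It has $n+2$ states, $n\ge0$.
* In a *forgetful* ladder, bad signals lead back to $q_1$. It has $n+1$ states, $n\ge1$.

Hu's $M^b_K(\alpha)$ is a stubborn ladder with $K-2$ rungs. With $m^\theta_i=\sum_{s\notin B}\mu^\theta_s\varphi_i(s)$, let
$$X=\prod_{i=1}^n\frac{\delta m_i^H}{\eta^H+\delta m_i^H},\qquad Y=\prod_{i=1}^n\frac{\delta m_i^L}{\eta^L+\delta m_i^L}.$$
The Appendix shows that the gains of the two kinds are
$$J^F=rX-Y,\qquad J^S=\pi^L(ArX-Y).\tag{3}$$

**Proposition 2.1.** *For every information structure, every $\eta$ and every $K$, we have $V_K(r)>0$ if and only if $r>r_0\equiv\gamma^{-(K-1)}$.*

Under full support, $\gamma$ tends to $\max_s\xi(s)/\min_s\xi(s)$ as $\eta\to0$. This limit is the constant of Hellman and Cover (1970).

# 3 A model of breakthroughs

Say that bad signals are *nearly conclusive* if
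$$\xi(s)\le\gamma^{-2(K-1)}\quad\text{for all }s\in B.\tag{C}$$
In this section $\mathcal S=\{h,\ell\}$ and $\xi\equiv\xi(h)>1$, so $B=\{\ell\}$. Hu's model is the case $\xi(\ell)=0$, in which (C) always holds. More generally, since $A\le1/\eta$, it is enough that $\xi(\ell)\le(\eta/\xi)^{2(K-1)}$.

For $z\in[\xi,\gamma)$, say that a ladder has *spacing* $z$ if every rung moves up after $h$ with probability
$$p(z)=\frac{(\xi-1)(\gamma-z)}{(\gamma-\xi)(z-1)}.$$
Spacing $\xi$ gives a deterministic ladder. Define
$$r_1=\xi^{-(K-2)},\qquad \Phi_n(R)=\frac{\big[(R\gamma^n)^{1/(n+1)}-1\big]^{n+1}}{(\gamma-1)^n}.$$
In Hu's model the memory constraint binds exactly when $r<r_1$.

**Proposition 3.1.** *Suppose that $\mathcal S=\{h,\ell\}$ and that (C) holds. There is a critical prior $r^*$, with $\xi r_0<r^*<\min\{\xi^Kr_0,r_1\}$, such that the following hold.*

1. *If $r\le r_0$, it is optimal always to take $a^L$.*

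2. *If $r_0<r<r^*$, the unique optimal automaton is the forgetful ladder with $K-1$ rungs and spacing $\max\{\xi,(\gamma/r)^{1/K}\}$. Its gain is*
$$V^F(r)=\begin{cases}\Phi_{K-1}(r),& r\le A\xi^{-(K-1)},\\[2pt](\delta\mu^H_h)^{K-1}\big(r-\xi^{-(K-1)}\big),& r\ge A\xi^{-(K-1)}.\end{cases}$$

3. *If $r^*<r<r_1$, the unique optimal automaton is the stubborn ladder with $K-2$ rungs and spacing $(\xi/r)^{1/(K-1)}$. Its gain is $V^S(r)=\pi^L\Phi_{K-2}(Ar)$.*

4. *If $r_1\le r\le1$, the deterministic stubborn ladder with $\lceil\ln(1/r)/\ln\xi\rceil$ rungs is optimal.*

*The number $r^*$ is the only solution of $V^F(r)=V^S(r)$ in $(\xi r_0,r_1)$. At $r^*$ both ladders are optimal.*

For $\xi(\ell)=0$, part 4 is due to Hu, who also sketches the optimality of the stubborn ladder just below $r_1$. Part 3 gives the exact extent of that regime.

The regime in part 2 is never empty. There the DM may receive proof that the state is $L$, climb the ladder again, and take $a^H$. For $\xi(\ell)>0$, the proposition gives global optimality under the explicit condition (C). By comparison, Hu's Proposition 4.4 gives either an unspecified neighbourhood or local optimality.

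Proposition 3.1 also determines when to randomize. For $r_0<r<r_1$ and $r\neq r^*$, the optimum is deterministic in exactly two cases: when $A\xi^{-(K-1)}\le r<r^*$, and when $K=2$ and $r>r^*$. The first range is nonempty whenever $A^K\le\xi$, because then $A\xi^{-(K-1)}\le\xi r_0$. In Hu's model this holds for all $\eta$ close to one. So an optimal rule under a binding constraint can be both deterministic and nontrivial, and Hu's Proposition 3.1 needs this correction.

For example, let $K=3$, $\mu^H_h=1$ and $\mu^L_\ell=\eta=3/4$. Then $\xi=4$, $A=5/4$, $\gamma=5$ and $r^*\approx0.246$.

| Prior | Optimal rule |
|---|---|
| $r\le1/25$ | always $a^L$ |
| $1/25<r<5/64$ | forgetful ladder, randomized |
| $5/64\le r<r^*$ | $a^H$ exactly when the last two signals were $h$ |
| $r^*<r<1/4$ | stubborn ladder, randomized |
| $r\ge1/4$ | the unconstrained optimum |

# 4 Robust predictions

I now drop the restriction to two signals, first keeping (C) and then removing it. Unlike Proposition 3.1, these results cover explicit ranges of priors rather than all priors.

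## More than two signals

Measure the dispersion of the signals that are not bad by
$$w=\xi_+/\xi_-,\qquad\text{where }\ \xi_-=\min\{1,\min_{s\notin B}\xi(s)\}.$$

**Proposition 4.1.** *Suppose that (C) holds and that $r_0<r\le(2w)^{-4(K-1)}$.*

1. *Every optimal automaton is a forgetful ladder with $K-1$ rungs or a stubborn ladder with $K-2$ rungs.*

2. *Each rung has a cutoff $c>1+\eta^L/2$. A signal $s\notin B$ moves the DM up one state for sure if $\xi(s)>c$, and is ignored if $\xi(s)<c$. In particular, every signal with $1/A\le\xi(s)\le1+\eta^L/2$ is ignored in every memory state.*

3. *The ladder is forgetful if $r\le\xi_+r_0$, and stubborn if $r>\xi_+^{2K-1}r_0$.*

The cutoff rule contains both of Hu's predictions: small signals are ignored, and favourable signals are used in lexicographic order of strength. Here no signal has to be close to another, or to an uninformative one. I have not tried to optimize the constant $(2w)^4$.

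If some signals are exactly conclusive, the bound on the prior can be made independent of $\eta$. Let $w_0$ be the dispersion of the inconclusive signals. If $B$ consists of the conclusive signals, then (C) holds and $w=w_0$. Otherwise some inconclusive signal has $\xi(s)<1/A$, so $\gamma<w_0$. Hence, for every $\eta$ and every $r\le(2w_0)^{-4(K-1)}$, either memory has no value or Proposition 4.1 applies. The second case holds for all small enough $\eta$, because $A\to\infty$.

## No conclusive signals required

Now take any information structure. Define
$$v(s)=\log_\gamma\frac{\xi_+}{\xi(s)}\in[0,\infty].$$
Let $\Delta_0\in(0,1)$ be the minimum of $\log_\gamma\xi_+$ and the distances to the nearest integer of those $v(s)$ that are finite and not integers.

**Proposition 4.2.** *Let $r=Dr_0$ with $1<D<\gamma^{\Delta_0}$. Every optimal automaton has $K$ states, which can be labelled so that it starts at $1$, takes $a^H$ only at $K$, and has the following properties.*

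1. *A signal $s$ moves state $i$ to $\max\{1,i-n\}$, where $n$ is an integer with $v(s)-1\le n\le v(s)$. If $\xi(s)=0$, it moves $i$ to $1$.*

2. *In each state $i<K$, the probability under $L$ that the next signal causes an upward move is positive and at most $(D-1)/[\eta\delta(\gamma-D)]$.*

Thus signals with $1/A<\xi(s)<\xi_+$ are ignored. Stronger bad news is rounded to a logarithmic grid: unless $v(s)$ is an integer, it causes a fall of $\lfloor v(s)\rfloor$ states, stopping at the bottom. Only the most favourable signals cause a rise, of one state. By part 2, every such rise is randomized when $D$ is close to one.

Under full support and for small $\eta$, only the least favourable signals have $v(s)\geq1$, and for them $1<v(s)<2$. This is Wilson's pattern of adjacent moves after extreme signals. Hu's jump to the bottom is the opposite case of large $v(s)$.

# 5 Conclusion

In the model of breakthroughs, whether conclusive evidence should be remembered depends on the prior. Above a critical prior it is stored forever. Below it, the memory state is better used for counting. The same two designs are the only nontrivial optima with many signals and a low prior. The optimal automaton for many signals and intermediate priors remains open.

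# Appendix: Proofs

I begin with facts about optimal automata that all four proofs use. Let $f^\theta_i$ be the probability under $\theta$ that the problem ends in memory state $i$. Then
$$f^\theta_j=\eta g(j)+\delta\sum_{i,s}f^\theta_i\mu^\theta_s\tau(i,s;j).\tag{4}$$
Call an optimal automaton *reduced* if it has the fewest states among optimal automata and its initial state and actions are deterministic. One exists, because $J$ is bilinear in $(g,d)$.

In a reduced automaton every state is reachable, so $f_i^L>0$. With beliefs $\rho_i=rf^H_i/f^L_i$,
$$J=\sum_id_if^L_i(\rho_i-1).\tag{5}$$
The first lemma is essentially Wilson's multi-self consistency (see also Hu's Proposition 4.1). I include a proof because full support is not assumed.

**Lemma A.1.** *The states of a reduced automaton can be labelled $1,\dots,k$ so that $x_i$, $y_i$ and the slopes $\sigma_i=(y_{i+1}-y_i)/(x_{i+1}-x_i)$ are strictly increasing. Put $\sigma_0=0$ and $\sigma_k=\infty$. Then:*

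*(i) the initial state $j$ satisfies $\sigma_{j-1}\le r\le\sigma_j$;*

*(ii) $\tau(i,s;j)>0$ implies $\sigma_{j-1}\le\rho_i\xi(s)\le\sigma_j$;*

*(iii) $\sigma_{i-1}\le\rho_i\le\sigma_i$;*

*(iv) $d_i=1$ implies $\rho_i\ge1$.*

*Proof.* Suppose that a lottery over the states other than $j$ has mean $x$ at least $x_j$ and mean $y$ at most $y_j$. Replace every entry into $j$ by this lottery and delete $j$. The old $x$ is a subsolution, and the old $y$ a supersolution, of the new equations (2). These equations are monotone contractions, so the gain does not fall. This contradicts minimality, and the three monotonicity claims follow. Consequently, for $\rho\ge0$, state $j$ maximizes $\rho x_j-y_j$ exactly when $\sigma_{j-1}\le\rho\le\sigma_j$.

Optimality of the initial state gives (i). Differentiating (2) gives
$$\frac{\partial J}{\partial\tau(i,s;j)}=\frac\delta\eta f^L_i\mu^L_s\,[\rho_i\xi(s)x_j-y_j],$$
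and so (ii). By (4), $\rho_j$ is a weighted average of the numbers $\rho_i\xi(s)$ over transitions into $j$, together with $r$ if $j$ is initial. This gives (iii). Finally, (iv) follows from (5). ∎

**Lemma A.2.** *Suppose that every reduced automaton has $K$ states, has exactly one state with action $a^H$, and starts at the state with the least positive $x_i$. Then every optimal automaton is reduced.*

*Proof.* Every optimal automaton has $K$ states. Choose any initial state in the support of $g$, and round the fractional $d_i$ in any way. By bilinearity the result is optimal, and hence reduced. A fractional $d_i$ would give two roundings with different numbers of $a^H$-states, so $d$ is deterministic. The $x_i$ do not depend on $g$, so the support of $g$ is a single state. ∎

**Lemma A.3.** *If $V_K(r)>0$, a reduced automaton has $k\ge2$ and*
$$\rho_i\le r\gamma^{i-1}\quad(i\le k),\qquad\quad \xi_+\gamma^{i-k}\le\sigma_i\le\max\{r,\xi_+\rho_i\}\quad(1\le i<k).\tag{6}$$

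*Proof.* A single state gains nothing when $r\le1$, so $k\ge2$.

*Bound on $\rho_i$.* Fix $i$. For $j\ge i$ let $e^\theta_j=\eta+\delta\sum_s\sum_{l<i}\mu^\theta_s\tau(j,s;l)\in[\eta,1]$. I show by induction on $i$ that
$$\sum_{j\ge i}f^L_je^L_j\,(\rho_j-r\gamma^{i-1})\le0.\tag{7}$$
This gives $\rho_i\le r\gamma^{i-1}$, since the $\rho_j$ are nondecreasing.

For $i=1$, (7) holds because $\sum_jf^L_j\rho_j=r$. For $i\ge2$, summing (4) over $j\ge i$ gives
$$\sum_{j\ge i}f^\theta_je^\theta_j=\eta\sum_{j\ge i}g(j)+\delta\sum_{l<i\le j}\sum_sf^\theta_l\mu^\theta_s\tau(l,s;j).$$
Term by term, $r$ times the right side under $H$ is at most $\max\{r,\xi_+\rho_{i-1}\}\le\xi_+r\gamma^{i-2}$ times the right side under $L$. Also $e^L_j\le Ae^H_j$ by (1). Together these give (7).

*Upper bound on $\sigma_i$.* If the initial state is above $i$, then $\sigma_i\le r$. Otherwise some transition leads from $\{1,\dots,i\}$ to a state above $i$, and Lemma A.1(ii) gives $\sigma_i\le\xi_+\rho_i$.

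*Lower bound on $\sigma_i$.* By (2) and Lemma A.1,
$$\eta(\rho_ix_i-y_i)=\eta d_i(\rho_i-1)+\delta\sum_{s,j}\mu^L_s\tau(i,s;j)\big[\rho_i\xi(s)(x_j-x_i)-(y_j-y_i)\big]\ge0.$$
For $i\ge2$ it follows that $\sigma_{i-1}x_i-y_i=\sigma_{i-1}x_{i-1}-y_{i-1}\ge0$.

Fix $i\ge2$, and put
$$\varphi(s)=\sum_{j<i}\tau(i,s;j)\frac{x_i-x_j}{x_i}\in[0,1],\qquad U^H=\delta\sum_s\sum_{j>i}\mu^H_s\tau(i,s;j)(x_j-x_i).$$
Define $U^L$ in the same way from $\mu^L$ and $y$. By (2),
$$U^H+\eta d_i=x_i\Big(\eta+\delta\sum_s\mu^H_s\varphi(s)\Big)>0.$$
We have $y_i\le\sigma_{i-1}x_i$, and $y_i-y_j\le\sigma_{i-1}(x_i-x_j)$ for $j<i$. So (2) and (1) give
$$U^L+\eta d_i\le\sigma_{i-1}x_i\Big(\eta+\delta\sum_s\mu^L_s\varphi(s)\Big)\le A\sigma_{i-1}(U^H+\eta d_i).$$
For $i=k$ we have $U^H=U^L=0$, so $A\sigma_{k-1}\ge1$. For $i<k$ we have $U^L\ge(\sigma_i/\xi_+)U^H$, so $A\sigma_{i-1}\ge\min\{1,\sigma_i/\xi_+\}$. Backward induction completes the proof. ∎

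Next, consider any automaton in which all bad signals lead from every state to one state, labelled $1$. Define $X_i$ and $Y_i$ by
$$x_i=\pi^HX_i+(1-\pi^H)x_1,\qquad y_i=\pi^LY_i+(1-\pi^L)y_1.\tag{8}$$
Then $X_1=x_1$ and $Y_1=y_1$, and (2) becomes
$$\begin{aligned}\eta^H(X_i-d_i)&=\delta\sum_{s\notin B}\sum_j\mu^H_s\tau(i,s;j)(X_j-X_i),\\ \eta^L(Y_i-d_i)&=\delta\sum_{s\notin B}\sum_j\mu^L_s\tau(i,s;j)(Y_j-Y_i).\end{aligned}\tag{9}$$
In a ladder, solving (9) downward from the top gives the products $X$ and $Y$ at $q_1$. State $1$ is $q_1$ in a forgetful ladder, while $x_1=y_1=0$ in a stubborn one. This proves (3).

## Proof of Proposition 2.1

If $V_K(r)>0$, then (5) and (6) give $1<\rho_k\le r\gamma^{K-1}$.

Conversely, take a forgetful ladder with $K-1$ rungs. Let each rung move up only after one signal with ratio $\xi_+$, and then with probability $p$. As $p\to0$, $X/Y\to\gamma^{K-1}$. So $rX-Y>0$ for small $p>0$ whenever $r>r_0$. ∎

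The next lemma is the only place where (C) enters.

**Lemma A.4.** *Assume (C).*

*(a) If $V_K(r)>0$, then in a reduced automaton all bad signals lead to state $1$. Moreover, $0\le X_1<\dots<X_k\le1$ and $d_k=1$.*

*(b) Suppose that an automaton has at most $K$ states, starts at $j$, and moves to state $1$ after every bad signal. Then*
$$J=\pi^L(ArX_j-Y_j)-E,\qquad\text{where }\ E\ge(1-r/\xi_+)(1-\pi^L)\,y_1 .\tag{10}$$
*In particular $E\geq0$, and $E>0$ if $y_1>0$.*

*Proof.* (a) For $s\in B$, (6) and (C) give $\rho_i\xi(s)\le\gamma^{-(K-1)}<\sigma_1$. By Lemma A.1(ii), $s$ leads to state $1$. Equation (9) at $k$ gives $X_k\le d_k$, and $X_k>X_1\ge0$.

(b) By (8), the identity holds with $E=(1-\pi^L)y_1-r(1-\pi^H)x_1$. Since $V_K(r_0)=0$, we have $x_1\le\gamma^{K-1}y_1$. Also
$$\frac{1-\pi^H}{1-\pi^L}=A\,\frac{\mu^H(B)}{\mu^L(B)}\le A\gamma^{-2(K-1)}.$$
The bound follows from $A\gamma^{-(K-1)}\le1/\xi_+$. ∎

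## Proof of Proposition 3.1

Part 1 is Proposition 2.1, so let $r>r_0$.

*Step 1: reduction to ladders.* Take a reduced automaton with initial state $j$. For $i\ge2$ we have $\rho_i\xi>\sigma_{i-1}$, so $h$ never causes a downward move. Then (9) gives $X_i\ge d_i$, and hence only state $k$ takes $a^H$. Since $X_j>0$, each state $i$ with $j\le i<k$ is left after $h$ with some probability $p_i>0$.

Feed the automaton only the signal $h$, starting at $j$, and let $T$ be the number of signals needed to reach $k$. Since $\delta\mu^\theta_h=1-\eta^\theta$, (9) gives
$$X_j=\mathbf E\,(1-\eta^H)^T,\qquad Y_j=\mathbf E\,(1-\eta^L)^T.\tag{11}$$
Call the list of distinct states visited before $k$ the *route*. Given the route, the holding times are independent and geometric with parameters $p_i$. So $(X_j,Y_j)$ is an average, over routes, of the pairs $(X,Y)$ of the corresponding ladders.

If $j=1$, then $J=rX_1-Y_1$ is an average of gains of forgetful ladders with at most $K-1$ rungs. If $j\ge2$, then by (10), $J+E$ is an average of gains of stubborn ladders with at most $K-2$ rungs. All these ladders are feasible. Hence every route of positive probability gives an optimal ladder, and $y_1=0$ if $j\ge2$.

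*Step 2: the best ladder of a given length.* Put $t_0=\eta^H/(1-\eta^H)$ and $t_i=t_0/p_i\ge t_0$. By (3), we must maximize
$$R\prod_{i=1}^n(1+t_i)^{-1}-\prod_{i=1}^n(1+\gamma t_i)^{-1},\tag{12}$$
with $R=r$ for a forgetful ladder and $R=Ar$ for a stubborn one. The ratio $z(t)=(1+\gamma t)/(1+t)$ increases from $1$ to $\gamma$ on $[0,\infty)$. It satisfies $z(t_0)=\xi$ and $t_0/t=p(z(t))$.

If $R\gamma^n\le1$, then (12) is never positive. Otherwise let $n\ge1$, and maximize over $t_i\ge\underline t$, where $\underline t$ is $0$ or $t_0$. The function $\ln(1+\gamma t)$ is strictly concave in $\ln(1+t)$. So equalizing unequal $t_i$, with $\prod(1+t_i)$ fixed, strictly raises (12). Along the diagonal, the derivative has the sign of $\gamma/R-z(t)^{n+1}$. The unique maximizer therefore has
$$z(t_i)=\max\{z(\underline t),(\gamma/R)^{1/(n+1)}\}\quad\text{for all }i.$$
When the second term attains this maximum, substituting $1+t=(\gamma-1)/(\gamma-z)$ gives the value $\Phi_n(R)$. This yields the spacings and gains in parts 2 and 3.

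*Step 3: forgetful ladders.* By (10), a feasible forgetful ladder with positive gain has
$$J^F<\pi^L(ArX-Y).$$
If it has at most $K-2$ rungs, the right side is the gain of a feasible stubborn ladder. So an optimal forgetful ladder has $K-1$ rungs.

Removing its first rung replaces $(X,Y)$ by $((1+t_1)X,(1+\gamma t_1)Y)$. This changes $ArX-Y$ by $At_1(rX-\xi Y)$. If $rX\ge\xi Y$, the stubborn ladder on the remaining $K-2$ rungs is therefore strictly better. Hence
$$\text{an optimal forgetful ladder has }\ rX/Y<\xi.\tag{13}$$

*Step 4: stubborn ladders.* Let $r\ge r_1$. A ladder with $K-1$ rungs has $rX/Y\ge r\xi^{K-1}\ge\xi$, so no forgetful ladder is optimal. By (11), the gain of a stubborn ladder is
$$\eta\,\mathbf E\sum_{l\ge T}(1-\eta^L)^l(r\xi^l-1).$$
This is maximized by $T\equiv\lceil\ln(1/r)/\ln\xi\rceil$, which is at most $K-2$. Part 4 follows.

Now let $r<r_1$, and take a stubborn ladder with positive gain and fewer than $K-2$ rungs. Pad its vector $(t_i)$ with zeros to length $K-2$. By Step 2, the unique maximizer over $[0,\infty)^{K-2}$ has $z(t_i)=(\xi/r)^{1/(K-1)}>\xi$. It is thus a feasible ladder, and it is strictly better. So an optimal stubborn ladder has $K-2$ rungs.

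*Step 5: a single crossing.* No feasible stubborn ladder has positive gain when $r\le\xi r_0$, so set $V^S=0$ there. The steps above give $V_K=\max\{V^F,V^S\}$ on $(r_0,r_1]$. We have $V^F>V^S$ on $(r_0,\xi r_0]$, and $V^F<V^S$ at $r_1$. So the two functions cross in $(\xi r_0,r_1)$.

For each of the two best ladders, write the gain as $rx-y$ and put $\lambda=rx/y>1$. Step 2 gives
$$\lambda_F^K\ge r\gamma^{K-1}=\xi\lambda_S^{K-1}.$$
At a crossing both ladders are optimal, so $\lambda_F<\xi$ by (13). It follows that $\lambda_F>\lambda_S$ and $r<\xi^Kr_0$.

By the envelope theorem, each of the two values $V$ has derivative $x=V/[r(1-1/\lambda)]$. Hence $V^S-V^F$ has a positive derivative at each of its zeros, and so it has exactly one zero, $r^*$.

*Step 6: uniqueness.* In parts 2 and 3 the optimal ladder is unique and has $K$ states. By Step 1, every route of a reduced automaton reproduces it. In part 3, moreover, $y_1=0$ makes state $1$ absorbing. So every reduced automaton is that ladder, and Lemma A.2 applies. ∎

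## Proof of Proposition 4.1

Put $\kappa=2w^2$ and $Z=4\kappa^2=(2w)^4$. The hypothesis on $r$ implies $\gamma>Z$, and hence $A>\kappa$.

*Step 1: a relaxed problem for ladders.* Give a rung the parameter $t=\eta^H/(\delta m^H)$, so that $t\ge t_0=\eta^H/(1-\eta^H)$. Its factor in $X$ is $(1+t)^{-1}$, and its factor in $Y$ is $(1+At\,m^H/m^L)^{-1}$.

Let $\bar\xi(t)$ be the largest $m^H/m^L$ among rungs with parameter $t$. It is attained by using signals in decreasing order of $\xi(s)$, so it is continuous and nondecreasing. Extend it by $\bar\xi(t)=\bar\xi(t_0)=(1-\eta^H)/(1-\eta^L)$ for $0\le t<t_0$. Then $1<\bar\xi\le\xi_+$. Define
$$G(t)=1+A\bar\xi(t)t,\qquad z(t)=\frac{G(t)}{1+t}.$$
These satisfy
$$1+At\le G(t)\le\xi_+(1+At),\qquad G(t+\varepsilon)\ge G(t)+A\varepsilon.\tag{14}$$
Also $z(t)\le\gamma$ for all $t$, and $z(t)\le z(t_0)=\bar\xi(t_0)<\kappa$ for $t\le t_0$. For $n\ge0$ let
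$$\Omega_n(R,\beta)=\sup_{t\in[0,\infty)^n}\Big[R\prod_i(1+t_i)^{-1}-\beta\prod_iG(t_i)^{-1}\Big]_+ .$$
This is nonincreasing in $\beta>0$, and the supremum is attained when it is positive.

Consider a maximizer for $\Omega_n(R,1)>0$, and put $\lambda=R\prod_iz(t_i)$. Raising $t_i$ slightly cannot help, so (14) gives
$$\lambda\,z(t_i)\ge A\quad\text{for all }i.\tag{15}$$

The next lemma says that an extra rung is worth more than a factor $\kappa$.

**Lemma A.5.** *Let $N\ge1$ and $\kappa R\le AZ^{-N}$.*

*(a) For $0\le n<N$, the value $\Omega_n(R,\kappa^{n-N})$ is either zero or strictly less than $\Omega_N(R,1)$.*

*(b) If $\Omega_N(R,1)>0$, every maximizer has $z(t_i)>\kappa$, and hence $t_i>t_0$, for all $i$.*

*Proof.* I first show that
$$\Omega_n(R',1)>0\ \text{ and }\ R'\le AZ^{-(n+1)}\quad\Longrightarrow\quad\Omega_{n+1}(R',\kappa)>\Omega_n(R',1).\tag{16}$$
For $n=0$,
$$\Omega_1(R',\kappa)\ge\sup_{t>0}\Big[R'(1-t)-\frac\kappa{At}\Big]=R'-2\sqrt{\kappa R'/A}>R'-1.$$
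For $n\ge1$, take a maximizer and a coordinate $t$ at which $z$ is largest. By (15), $R'z(t)^{n+1}\ge A$, so $z(t)\ge Z$. Replace $t$ by two copies of $t'=\sqrt{1+t}-1$, which leaves the first product unchanged. Since $t'\ge t/(2\sqrt{1+t})$, (14) gives
$$G(t')^2\ge\frac{(1+At)^2}{4(1+t)}\ge\frac{z(t)}{4\xi_+^2}\,G(t)>\kappa\,G(t).$$
This proves (16).

Now $\Omega_n(R,\beta)=\beta\,\Omega_n(R/\beta,1)$, and $\kappa^{N-n}R\le AZ^{-(n+1)}$ for every $n<N$. Repeated use of (16) gives (a).

For (b), suppose that $z(t_i)\le\kappa$. Deleting coordinate $i$ shows that $\Omega_N(R,1)\le\Omega_{N-1}(R,1/\kappa)$, contrary to (a). ∎

The lemma applies to $(N,R)=(K-1,r)$ because $A>\kappa$. If $K\ge3$, it applies to $(K-2,Ar)$ because $Z>\kappa$. Define
$$W^F=\Omega_{K-1}(r,1),\qquad W^S=\pi^L\Omega_{K-2}(Ar,1).$$
By (b), each is the gain of a feasible ladder whenever it is positive. For $W^S$ with $K=2$ this is immediate. Hence
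$$V_K(r)\ge\max\{W^F,W^S\}.\tag{17}$$

*Step 2: wide and narrow states.* Take a reduced automaton. Lemma A.4 applies, and the slope between $(X_i,Y_i)$ and $(X_{i+1},Y_{i+1})$ is $A\sigma_i$. Call state $i$ *narrow* if
$$w\sigma_{i-1}\ge\min\{\sigma_i,1\},$$
and *wide* otherwise. State $1$ is wide. In Steps 2 and 3, "moves" refer to signals outside $B$.

A wide state never moves down. Indeed, a downward move from $i$ gives $\rho_i\xi_-\le\sigma_{i-1}$. If $d_i=1$, then $\rho_i\ge1$, so $i$ is narrow. If $d_i=0$, then (9) and $X_i>0$ force an upward move as well. So $\sigma_i\le\rho_i\xi_+\le w\sigma_{i-1}$, and again $i$ is narrow.

If $k$ is wide, it follows that $X_k=Y_k=1$. If $i<k$ is wide, then $d_i\le X_i<1$, so $d_i=0$. Comparing the two lines of (9) gives $\eta^LY_i\ge(A\sigma_i/\xi_+)\eta^HX_i$. All later slopes are at least $A\sigma_i$, so
$$Y_j\ge\frac{\sigma_i}{\xi_+}X_j\quad\text{whenever $i<k$ is wide and }j\ge i.\tag{18}$$

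Finally, if $i$ and $i+1$ are both wide, then $i$ moves only to $i$ or $i+1$. A longer move would give $\sigma_{i+1}\le\rho_i\xi_+\le w\sigma_i$, making $i+1$ narrow. Such a state $i$ therefore acts as a rung.

*Step 3: a narrow state is worth at most a factor $\kappa$.* Divide the states into *blocks*. Each block consists of a wide state $i$, its head, and the $m\ge0$ narrow states that immediately follow. Let $j$ be a state of this block with $X_j>0$.

Suppose that another block follows, with head $i'=i+m+1$, and put $1+t=X_{i'}/X_j$. Then
$$Y_{i'}\le\kappa^mG(t)\,Y_j.\tag{19}$$
For $m=0$ this holds because $i$ acts as a rung. For $m\ge1$, wideness of $i'$ gives $\sigma_{i+m}<1$, so narrowness of the states in between gives $\sigma_{i+m}\le w^m\sigma_i$. By (18),
$$Y_{i'}\le Y_j+Aw^m\sigma_i\,tX_j\le\xi_+w^m(1+At)Y_j,$$
which implies (19).

If the block is the last one, then
$$Y_j\ge\kappa^{-m}X_j.\tag{20}$$
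For $m=0$ both sides equal one. For $m\ge1$, narrowness of $k,k-1,\dots,i+1$ gives $\sigma_i\ge w^{-m}$, and (18) applies.

Now let $b$ be the number of blocks after that of $j$, and let $\nu$ be the number of narrow states above $i$. Chaining (19) and (20), and using $X_k\le1$, gives for all $R,\beta>0$
$$RX_j-\beta Y_j\le\Omega_b(R,\beta\kappa^{-\nu}),\qquad b+\nu=k-i.\tag{21}$$

*Step 4: proof of part 1.* Let $j$ be the initial state, and recall that $J=V_K(r)>0$. There are three cases.

(a) *$j=1$.* By (21), $J\le\Omega_b(r,\kappa^{-\nu})$ with $b+\nu\le K-1$. If $b<K-1$, Lemma A.5(a) gives $J<W^F$, contrary to (17). So $b=K-1$, there are $K$ states, and all are wide. By Step 2 the automaton is a forgetful ladder, and $J=W^F$.

(b) *$j$ is not in the first block.* By (10) and (21), $J\le\pi^L\Omega_b(Ar,\kappa^{-\nu})-E$ with $b+\nu=k-i\le K-2$. In the same way $b=K-2$. So there are $K$ states, all are wide, and $j=2$. Then (17) forces $E=0$, so $y_1=0$ and state $1$ is absorbing. The automaton is a stubborn ladder, and $J=W^S$.

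(c) *$j\ge2$ is in the first block*, which then has $m\ge1$ narrow states. I show that this is impossible. By (18), $y_1\ge\sigma_1x_1/\xi_+$, and hence $y_j\ge\sigma_1x_j/\xi_+$.

If there is only one block, then $\sigma_1\ge w^{-m}$. So $y_j\ge\kappa^{-(K-1)}x_j\ge rx_j$, contrary to $J>0$.

Otherwise let $i'=m+2$ be the next head, and put $\tilde Y=Y_j+E/\pi^L\ge Y_j$. Since $r\le1/2$, (8) and (10) give $\pi^L\tilde Y\ge y_j/2$. Also $x_j\ge A\pi^LX_j$, so $\tilde Y\ge A\sigma_1X_j/(2\xi_+)$. With $1+t=X_{i'}/X_j$,
$$Y_{i'}\le Y_j+Aw^m\sigma_1tX_j\le(1+2\xi_+w^mt)\tilde Y\le\kappa^m(1+t)\tilde Y.$$
Applying (21) at $i'$ gives
$$J=\pi^L(ArX_j-\tilde Y)\le\frac{\pi^L}{1+t}\big(ArX_{i'}-\kappa^{-m}Y_{i'}\big)\le\pi^L\Omega_b(Ar,\kappa^{-m-\nu}).$$
Here $b+\nu+m=k-2\le K-2$ and $b<K-2$. Lemma A.5(a) gives $J<W^S$, contrary to (17).

So every reduced automaton is a ladder with $K$ states. Lemma A.2 extends this to every optimal automaton.

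*Step 5: proof of parts 2 and 3.* The optimal ladder attains the corresponding value $W^F$ or $W^S$. Its parameters $t_i$ thus form a maximizer, and each rung attains $\bar\xi(t_i)$.

Fix a rung $i$ and put $c=\sigma_i/\rho_i$. By Lemma A.1(ii), staying after $s\notin B$ requires $\xi(s)\le c$, and moving up requires $\xi(s)\ge c$. Let $e^\theta=\eta^\theta+\delta m_i^\theta\le1$. Lemma A.5(b) gives
$$\kappa<z(t_i)=\frac{m^H_i}{m^L_i}\cdot\frac{e^L}{e^H},$$
so $e^L>2e^H$. Since $1-e^\theta=\delta\sum_{s\notin B}\mu^\theta_s(1-\varphi_i(s))$, we have $0<1-e^H\le c(1-e^L)$. Therefore
$$c\ge\frac{1-e^H}{1-e^L}\ge1+e^L-e^H>1+\frac{\eta^L}2.$$

If $r\le\xi_+r_0$, then $Ar\gamma^{K-2}\le1$, so $W^S=0$ and the ladder is forgetful.

Conversely, suppose that the ladder is forgetful. Lemma A.1(i) and (18) give $r\le\sigma_1\le\xi_+Y_1/X_1$, that is, $\lambda\le\xi_+$. By (15), every $z(t_i)\ge A/\xi_+$. Hence $r(A/\xi_+)^{K-1}\le\lambda\le\xi_+$, which gives $r\le\xi_+^{2K-1}r_0$. ∎

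## Proof of Proposition 4.2

Take a reduced automaton, and note that $D<\xi_+<\gamma$. By (5) and (6), $1<\rho_k\le D\gamma^{k-K}$, so $k=K$. For $i<K$ we have $\rho_i\le D/\gamma<1$, so only state $K$ takes $a^H$. Also $r<\xi_+\gamma^{1-K}\le\sigma_1$, so the initial state is $1$. By Lemma A.2, every optimal automaton is reduced.

Since $\sigma_i>r$, (6) now gives
$$\gamma^{i-K}\le\rho_i\le D\gamma^{i-K}\quad(i\le K),\qquad\gamma^{i-K}\le\frac{\sigma_i}{\xi_+}\le D\gamma^{i-K}\quad(1\le i<K).\tag{22}$$

Let $\tau(i,s;j)>0$ and $\Delta=\log_\gamma D<\Delta_0$. If $\xi(s)=0$, then $j=1$ by Lemma A.1(ii). Otherwise that lemma and (22) give
$$i-j\le v(s)+\Delta,\qquad\text{and}\qquad i-j\ge v(s)-1-\Delta\ \text{ if }j\ge2,$$
the first inequality being trivial for $j=K$. Because $i-j$ is an integer and $\Delta<\Delta_0$, both inequalities hold with $\Delta$ removed. Take $n=i-j$ if $j\ge2$, and $n=\lfloor v(s)\rfloor$ if $j=1$. This proves part 1.

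For part 2, let $m$ be the probability under $L$ of an upward move from $i<K$. Upward moves have length one and state $K$ is reachable, so $m>0$. By (7) and (22),
$$\sum_{j\ge i}f^L_je^L_j(\gamma^{j-i}-D)\le0.$$
The terms with $j>i$ are positive, and $\eta\le e^L_j\le1$. Hence $\eta(\gamma-D)f^L_{i+1}\le(D-1)f^L_i$. By (4), $f^L_{i+1}\ge\delta mf^L_i$, and the bound on $m$ follows. ∎

# References

[1] Berg, T., O. Ordentlich and O. Shayevitz (2020). "Binary Hypothesis Testing with Deterministic Finite-Memory Decision Rules," arXiv:2005.07445.

[2] Chatterjee, K. and T.-W. Hu (2023). "Learning with Limited Memory: Bayesianism vs Heuristics," *Journal of Economic Theory*, 209, 105642.

[3] Hellman, M. E. and T. M. Cover (1970). "Learning with Finite Memory," *The Annals of Mathematical Statistics*, 41, 765–782.

[4] Hu, T.-W. (2020). "Forgetful Updating: Ignoring Small Signals and Approximating Big Ones," working paper, University of Bristol, October 10.

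[5] Hu, T.-W. (2023). "Forgetful Updating and Stubborn Decision-Makers," *Economic Theory*, 75.

[6] Piccione, M. and A. Rubinstein (1997). "On the Interpretation of Decision Problems with Imperfect Recall," *Games and Economic Behavior*, 20, 3–24.

[7] Wilson, A. (2014). "Bounded Memory and Biases in Information Processing," *Econometrica*, 82, 2257–2294.
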